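\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\EST}{\mathrm{EST}^{m}_{\diag(\bs{B})}}
\newcommand{\Boff}{\bs{B}_{\mathrm{off}}}

\title{A short proof of the query bound for stochastic diagonal estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Han, Li and Zhu on the number of Gaussian query vectors that suffices to estimate the diagonal of a matrix. The existing proof imports a tail inequality for Student's $t$ distribution. We replace that inequality by a three-line computation using only one-dimensional Gaussian integrals. The proof is self-contained, covers the whole parameter range, and gives a slightly better constant. As a separate complement, we remove the matrix dimension from the bound when at least three queries are used.
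\end{abstract}

\section{Introduction}

For a matrix $\bs{B}\in\mathbb{R}^{n\times n}$, write
\[
\diag(\bs{B})=\big([\bs{B}]_{1,1},\ldots,[\bs{B}]_{n,n}\big)^{\mathrm T},
\]
and let $\Boff$ be the off-diagonal part of $\bs{B}$. The vector $\diag(\bs{B})$ is often needed when $\bs{B}$ is available only through matrix-vector products, as in electronic structure calculations \cite{BKS} and second-order optimization \cite{Yao}.

Reading off the diagonal with the standard basis vectors takes $n$ products. The estimator of Bekas et al.\ \cite{BKS} uses $m\ge1$ random query vectors instead,
\begin{equation}\label{eq:est}
\EST=\left[\sum_{k=1}^{m}\bs{\omega}^{(k)}\odot\bs{B}\bs{\omega}^{(k)}\right]\oslash\left[\sum_{k=1}^{m}\bs{\omega}^{(k)}\odot\bs{\omega}^{(k)}\right],
\end{equation}
where $\odot$ and $\oslash$ denote entrywise multiplication and division. Throughout this paper, the $\bs{\omega}^{(k)}$ are independent standard Gaussian vectors in $\mathbb{R}^n$.

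Baston and Nakatsukasa \cite{BN} identified the distribution of each entry of the error and obtained a query bound by a Chernoff argument and a union bound. Dharangutte and Musco \cite{DM} proved dimension-free bounds, with unspecified constants, for Rademacher queries and for an unnormalized sub-Gaussian estimator. Hallman et al.\ \cite{HIS} sharpened the entrywise tail bound for Eq.~\eqref{eq:est} by means of Student's $t$ distribution. From their inequality, Han, Li and Zhu \cite[Thm.~2.4]{HLZ} deduced an explicit query bound for the Euclidean error. It is the main theorem of \cite{HLZ} and the basis of the adaptive algorithm proposed there.

\emph{Contributions.} We prove the theorem of Han, Li and Zhu at full strength without invoking any of these results. The reduction to a scalar ratio and the final union bound are those of \cite[Sec.~5]{BN}. Our contribution is the tail estimate between them, which needs no $t$ or $\chi^2$ density, no Gamma function and no Mills-ratio inequality. We also give an explicit bound that does not depend on $n$.

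\emph{Organization.} Section~\ref{sec:main} contains the complete proof and compares it with earlier arguments. Section~\ref{sec:free}, which that proof does not use, gives the dimension-free bound. Section~\ref{sec:concl} concludes.

\section{Diagonal estimation based on Gaussian queries}\label{sec:main}

In this section, we record three elementary integrals and then prove the theorem by applying each of them once.

\subsection{Preliminary Analysis}

Let $z$ be a standard normal variable, with density $\varphi(u)=\mathrm{e}^{-u^2/2}/\sqrt{2\pi}$. For every $a\ge0$,
\begin{align}
\mathbb{P}\{|z|<a\}&\le\sqrt{2/\pi}\;a,
&&\text{since }\varphi(u)\le 1/\sqrt{2\pi},\label{eq:one}\\
\mathbb{E}\big[|z|\,\mathbf{1}_{\{|z|>a\}}\big]&=\sqrt{2/\pi}\;\mathrm{e}^{-a^2/2},
&&\text{since }u\varphi(u)=-\varphi'(u),\label{eq:two}\\
\mathbb{E}\big[\mathrm{e}^{-a^2z^2/2}\big]&=(1+a^2)^{-1/2},
&&\text{since }\mathrm{e}^{-a^2u^2/2}\varphi(u)=\varphi\big(u\sqrt{1+a^2}\big).\label{eq:three}
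\end{align}

\subsection{Theoretical Analysis}

If $\Boff=\bs{0}$, the estimator is almost surely exact for every $m\ge1$. We therefore assume from now on that $\Boff\neq\bs{0}$. The following is \cite[Thm.~2.4]{HLZ}, without the restriction $\varepsilon<1$ made there.

\begin{theorem}\label{thm:main}
Let $\bs{B}\in\mathbb{R}^{n\times n}$, $\varepsilon>0$ and $0<\delta<1$. Suppose that Eq.~\eqref{eq:est} is used with
\begin{equation}\label{eq:m}
m\ \ge\ 1+2\,\frac{\log\left(\sqrt{\dfrac{2}{\pi}}\,\dfrac{n\|\Boff\|_F}{\varepsilon\delta}\right)}{\log\left(1+\dfrac{\varepsilon^2}{\|\Boff\|_F^2}\right)}
\end{equation}
Gaussian query vectors. Then
\begin{equation}\label{eq:goal}
\mathbb{P}\left\{\big\|\EST-\diag(\bs{B})\big\|_2\le\varepsilon\right\}\ge1-\delta .
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=\varepsilon/\|\Boff\|_F$ and $\sigma_i=\big(\sum_{j\ne i}[\bs{B}]_{i,j}^2\big)^{1/2}$. Let $\bs{g}_j\in\mathbb{R}^m$ collect the $j$-th entries of the query vectors, so that $\bs{g}_1,\ldots,\bs{g}_n$ are independent standard Gaussian vectors. The error $\bs{\xi}=\EST-\diag(\bs{B})$ has entries
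\[
\xi_i=\sum_{j\ne i}[\bs{B}]_{i,j}\,\frac{\bs{g}_i^{\mathrm T}\bs{g}_j}{\|\bs{g}_i\|_2^2}.
\]
Given $\bs{g}_i$, this is a sum of independent centered normal variables with total variance $\sigma_i^2/\|\bs{g}_i\|_2^2$. Split $\bs{g}_i=(x,\bs{y})$ with $x\in\mathbb{R}$ and $\bs{y}\in\mathbb{R}^{m-1}$, where $\|\bs{y}\|_2=0$ if $m=1$. Then, in distribution,
\begin{equation}\label{eq:law}
\xi_i\ \overset{d}{=}\ \frac{\sigma_i\,z}{\sqrt{x^2+\|\bs{y}\|_2^2}},
\end{equation}
where $z$ is standard normal and independent of $(x,\bs{y})$.

For this ratio to exceed $\tau\sigma_i$ in absolute value, $|z|$ must exceed both $\tau|x|$ and $\tau\|\bs{y}\|_2$. Integrate out $x$ by Eq.~\eqref{eq:one}, then $z$ by Eq.~\eqref{eq:two}, and then the $m-1$ entries of $\bs{y}$ by Eq.~\eqref{eq:three}:
\begin{equation}\label{eq:tail}
\begin{aligned}
\mathbb{P}\{|\xi_i|>\tau\sigma_i\}
&\le\mathbb{P}\big\{|x|<|z|/\tau,\ \ |z|>\tau\|\bs{y}\|_2\big\}\\
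&\le\frac{\sqrt{2/\pi}}{\tau}\;\mathbb{E}\big[|z|\,\mathbf{1}_{\{|z|>\tau\|\bs{y}\|_2\}}\big]\\
&=\frac{2}{\pi\tau}\;\mathbb{E}\big[\mathrm{e}^{-\tau^2\|\bs{y}\|_2^2/2}\big]
=\frac{2}{\pi\tau}\,(1+\tau^2)^{-(m-1)/2}.
\end{aligned}
\end{equation}

Since $\sum_i\tau^2\sigma_i^2=\varepsilon^2$, the event $\|\bs{\xi}\|_2>\varepsilon$ forces $|\xi_i|>\tau\sigma_i$ for some $i$. Condition \eqref{eq:m} says exactly that $(1+\tau^2)^{(m-1)/2}\ge\sqrt{2/\pi}\;n/(\tau\delta)$. Hence, by the union bound,
\[
\mathbb{P}\{\|\bs{\xi}\|_2>\varepsilon\}\le\frac{2n}{\pi\tau}\,(1+\tau^2)^{-(m-1)/2}\le\sqrt{2/\pi}\;\delta<\delta.\qedhere
\]
\end{proof}

The last line shows that $\sqrt{2/\pi}$ in Eq.~\eqref{eq:m} can be lowered to $2/\pi$. The proof also explains the form of the bound. The first query supplies the prefactor $2/(\pi\tau)$ and accounts for the leading $1$ in Eq.~\eqref{eq:m}. Each further query supplies a factor $(1+\tau^2)^{-1/2}$.

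\medskip
\noindent\textbf{Comparison with earlier arguments}

In place of Eqs.~\eqref{eq:law} and \eqref{eq:tail}, the proof in \cite{HLZ} quotes \cite[Thm.~5.8]{HIS}, which gives
\begin{equation}\label{eq:his}
\mathbb{P}\{|\xi_i|>\tau\sigma_i\}\le\sqrt{\frac{2}{\pi m}}\;\frac{1}{\tau}\,(1+\tau^2)^{-(m-1)/2}.
\end{equation}
The classical route from Eq.~\eqref{eq:law} to Eq.~\eqref{eq:his} requires three further results:
\begin{itemize}
\item the formula for the density of Student's $t$ distribution with $m$ degrees of freedom;
\item the estimate $\Gamma(\frac{m+1}{2})/\Gamma(\frac m2)\le\sqrt{m/2}$ for its normalizing constant;
\item a Mills-ratio inequality bounding the tail by the density, of the kind studied in \cite{Soms}.
\end{itemize}
Eq.~\eqref{eq:tail} dispenses with all three. The price is the factor $m^{-1/2}$, which makes Eq.~\eqref{eq:his} the sharper entrywise bound for $m\ge2$. That factor is discarded in \cite{HLZ} and plays no part in Theorem~\ref{thm:main}.

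Two other known elementary estimates fall short of the full theorem. The Chernoff argument of \cite[Sec.~5]{BN}, which also averages an exponential over $\|\bs{g}_i\|_2^2$, bounds the same probability by $\sqrt2\cdot2^{-m\tau^2/4}$ for $\tau\le1$, and so loses in the exponent. The spherical cap estimate in \cite[Prop.~6]{AJS} amounts to the bound $(1+\tau^2)^{-m/2}$. This has the right exponent, but it is at most the required $\sqrt{2/\pi}\,\tau^{-1}(1+\tau^2)^{-(m-1)/2}$ only when $\tau^2\le2/(\pi-2)$. Treating the coordinate $x$ separately gives the exponent and the prefactor together, for all $m$ and $\tau$.

\section{Dimension-free query bound}\label{sec:free}

The dimension $n$ enters Theorem~\ref{thm:main} only through the union bound. Amsel et al.\ \cite[Rem.~1]{Amsel} avoid it, while keeping a logarithmic dependence on $1/\delta$, by applying a median trick to several independent estimates. The next result shows that the estimator in Eq.~\eqref{eq:est} needs no such modification. Its averaging step is a case of the inequality of Vovk and Wang \cite{VW} for means of dependent $p$-values, which we reprove in the form needed.

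\begin{theorem}\label{thm:free}
In the setting of Theorem~\ref{thm:main}, Eq.~\eqref{eq:goal} also holds if condition \eqref{eq:m} is replaced by
\begin{equation}\label{eq:mfree}
m\ \ge\ \max\left\{3,\ \frac{2\log(3\sqrt3/\delta)}{\log\big(1+\varepsilon^2/\|\Boff\|_F^2\big)}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Keep the notation above and put $r=m/2\ge3/2$. For $a\ge0$, integrating $\varphi(a+u)\le\mathrm{e}^{-a^2/2}\varphi(u)$ over $u\ge0$ gives $\mathbb{P}\{|z|>a\}\le\mathrm{e}^{-a^2/2}$. By Eqs.~\eqref{eq:law} and \eqref{eq:three}, we recover the cap estimate
\[
\mathbb{P}\{|\xi_i|>t\sigma_i\}\le\mathbb{E}\big[\mathrm{e}^{-t^2\|\bs{g}_i\|_2^2/2}\big]=(1+t^2)^{-r},\qquad t\ge0.
\]
Rows with $\sigma_i=0$ have $\xi_i=0$ and can be dropped. For the other rows, $Y_i=1+\xi_i^2/\sigma_i^2$ satisfies $\mathbb{P}\{Y_i>u\}\le u^{-r}$ for all $u>0$, trivially so when $u<1$.

The variable $Y=1+\|\bs{\xi}\|_2^2/\|\Boff\|_F^2$ is the convex combination of the $Y_i$ with weights $\sigma_i^2/\|\Boff\|_F^2$. Let $s=1+\tau^2$ and $b=(1-1/r)s$. Markov's inequality and the convexity of $u\mapsto(u-b)_+=\max\{u-b,0\}$ give
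\[
\mathbb{P}\{\|\bs{\xi}\|_2>\varepsilon\}=\mathbb{P}\{Y>s\}
\le\frac{\max_i\mathbb{E}[(Y_i-b)_+]}{s-b}
\le\frac rs\int_b^\infty u^{-r}\,\mathrm{d}u
=\Big(1-\frac1r\Big)^{-r}s^{-r}.
\]
The factor $(1-1/r)^{-r}=\exp\big(\sum_{k\ge1}r^{1-k}/k\big)$ decreases in $r$, so it is at most $3\sqrt3$, its value at $r=3/2$. Finally, Eq.~\eqref{eq:mfree} gives $3\sqrt3\,s^{-r}\le\delta$.
\end{proof}

For example, when $n=5000$, $\delta=0.01$ and $\varepsilon=\|\Boff\|_F/2$, Eq.~\eqref{eq:m} asks for $123$ queries and Eq.~\eqref{eq:mfree} asks for $57$.

\section{Conclusions}\label{sec:concl}

The query bound of Han, Li and Zhu follows from one conditioning step, three one-dimensional Gaussian integrals and a union bound. Replacing the union bound by convexity removes the dimension when $m\ge3$.

Neither proof assumes that $\bs{B}$ is symmetric. By conditioning on $\bs{Q}$, both theorems therefore apply to the projected matrix $\bs{B}=\bs{A}(\bs{I}-\bs{Q}\bs{Q}^{\mathrm T})$ of \cite{HLZ} whenever $\bs{Q}$ is independent of the queries. Like the original theorem, they concern a number of queries fixed before the queries are drawn. A stopping rule that depends on those same queries would need its own analysis.

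\end{document}
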